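# Causal diagrams for nested, crossed and network designs

Claude

*Autonomous unpublished manuscript*

## Summary

We give a necessary and sufficient graphical condition for a causal effect to be identifiable when the data form one array with nested or crossed factors, rather than a sample of independent units. Treatments, covariates and hidden confounders may belong to any strata of the design. We assume that every factor has infinitely many exchangeable levels, that each variable is indexed by at least the factors that index its causes, and that observed variables have finite ranges and positive probabilities given all their parents. The ranges of hidden variables are unrestricted.

A second condition, also necessary and sufficient, decides whether the effect can be estimated from a growing finite array, uniformly over all models whose conditional probabilities share a positive lower bound. The two conditions coincide for nested designs and can differ for crossed ones. Both can be checked in polynomial time, and both extend to directed network data under the corresponding assumptions.

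*Some key words:* Causal inference; Exchangeable array; Fixed effects; Identifiability; Split-plot design; Uniform consistency.

## 1. Introduction

A causal diagram in the sense of Pearl (1995) describes one unit, and the data are independent copies of that unit. For such data the identification problem has been solved (Tian & Pearl, 2002; Huang & Valtorta, 2006; Shpitser & Pearl, 2006). In the discussion of Pearl's paper, Imbens & Rubin (1995) objected that the framework does not readily accommodate standard designs, such as those with nested units or split plots. This paper determines which effects are identifiable in designs built by nesting and crossing.

An example shows that the design matters. Each of many orchards receives an inspector's rating, $W$, which influences the decision to spray, $X$. Spraying affects the blight on each tree, $Z$, and blight affects the grade of that tree's fruit, $Y$. Three independent properties of the orchard are unrecorded: humidity $U_1$, soil quality $U_2$ and the grower's diligence $U_3$. The diagram has the arrows

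$$W\to X\to Z\to Y,\qquad W\leftarrow U_1\to Z,\qquad W\leftarrow U_2\to Y,\qquad X\leftarrow U_3\to Y. \tag{1}$$

With one tree per orchard, the effect of $X$ on $Y$ is not identifiable. Recording more trees might seem useless, since the treatment does not vary within an orchard. Our results give the following conclusions.

(a) With many trees per orchard the effect is identifiable. If $\beta(y\mid z)$ is the limiting frequency of grade $y$ among an orchard's trees with blight $z$, then

$$\mathrm{pr}(y\mid\check x)=\sum_z E\{\beta(y\mid z)\}\sum_w \mathrm{pr}(z\mid x,w)\,\mathrm{pr}(w). \tag{2}$$

Here $\check x$ denotes an intervention, and the expectation is over orchards.

(b) Identifiability is lost if $Z$ and $Y$ share a further hidden cause belonging to the orchard or to the tree.

(c) Identifiability is retained if every orchard has one tree of each of many varieties, and that further cause belongs to the variety.

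The closest earlier work is that of Weinstein & Blei (2024). They treat subunits nested in units, replace the subunits by distribution-valued variables such as $\beta$, and apply Pearl's calculus to the result. They also allow subunits to affect their unit, which we do not. Jensen, Burroni & Rattigan (2019) control confounding by conditioning on a shared object, and Guo et al. (2024) study effects in exchangeable sequences. Particular nonparametric panel models are analysed by Chernozhukov et al. (2013) and Athey & Imbens (2025). Sherman & Shpitser (2018) give a complete algorithm for a different form of dependence, described by chain graphs. We know of no earlier necessary and sufficient criterion for general nested and crossed designs.

Section 2 defines the models. Section 3 gives the criterion for identifiability, and § 4 the criterion for uniform estimation. Section 5 treats examples and networks. The longer proofs are in the Appendix.

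## 2. Diagrams for structured data

### 2·1. Factors and strata

Let $\Phi$ be a finite set of factors, each with levels $\mathbb N=\{1,2,\ldots\}$. The following definition combines a causal diagram with a block structure (Nelder, 1965), in the manner of plate notation (Buntine, 1994).

**Definition 1** (*Design diagram*). A design diagram $G$ is a finite directed acyclic graph with observed nodes and parentless hidden nodes. Each node $a$ has a nonempty *stratum* $s(a)\subseteq\Phi$, and $s(a)\subseteq s(b)$ whenever $a\to b$.

The stratum lists the subscripts that a variable carries. A split-plot design has strata $\{1\}$ and $\{1,2\}$. A row-column design has $\{1\}$, $\{2\}$ and $\{1,2\}$. We call a diagram *nested* if its strata are totally ordered by inclusion.

A factor with only a few levels, such as period in a crossover trial, is represented by separate nodes for each level, each with its own mechanism. Carryover effects are then ordinary arrows. A random effect on one mechanism is a hidden node with one child.

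### 2·2. Models and interventions

A *model* for $G$ gives each hidden node a distribution on a standard Borel space. It gives each observed node $v$ a finite range and a measurable table of conditional probabilities $K_v(\cdot\mid pa_v)$. We require these probabilities to be positive for all values of the parents, observed and hidden.

Node $a$ has one copy $a(i)$ for each $i\in\mathbb N^{s(a)}$. If $i$ has further coordinates, they are ignored. The copies of the hidden nodes are independent draws from their distributions, and

$$v(i)=g_v\{pa_v(i),\varepsilon_v(i)\}\qquad(i\in\mathbb N^{s(v)}). \tag{3}$$

The disturbances $\varepsilon_v(i)$ are further independent uniform variables, and $g_v$ generates the probabilities $K_v$.

The *law* $P$ of the model is the joint distribution of all copies of the observed nodes. A single realisation determines $P$ almost surely. To see this, fix $r$ and consider the *diagonal blocks*, in which every factor takes the levels $kr+1,\ldots,kr+r$, for $k=0,1,\ldots$. These blocks are independent and identically distributed.

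A *unit* is an index $i\in\mathbb N^\Phi$. The variables of one unit follow an ordinary structural model with diagram $G$. For disjoint sets $X$ and $Y$ of observed nodes, $\mathrm{pr}(y\mid\check x)$ is the probability that $Y=y$ at a unit when the equations for $X$ are replaced by $X=x$.

**Definition 2** (*Identifiability*). The effect of $X$ on $Y$ is identifiable in $G$ if any two models with the same observed ranges and the same law agree on $\mathrm{pr}(y\mid\check x)$ for all $x$ and $y$.

One could draw a large diagram with a node for every copy and apply the usual theory to it. This yields no new identifiable effects, because the large diagram contains the diagram of one unit as a subgraph. The additional information in (3) comes from the repetition of mechanisms.

## 3. A criterion for identifiability

### 3·1. The criterion

Let $A$ consist of $Y$ and all observed nodes that have a directed path to $Y$ containing no node of $X$. Every observed parent of a node in $A$ lies in $A\cup X$.

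For $t\subseteq\Phi$, call two observed nodes *$t$-linked* if they have a common hidden parent $h$ with $s(h)\supseteq t$. A set is *$t$-connected* if the $t$-links among its members connect it. The *$t$-components* of $A$ are its maximal $t$-connected subsets.

**Definition 3** (*Stratum hedge*). A stratum hedge at $t$ is a pair $(T,D)$ of disjoint nonempty sets of observed nodes such that:

(i) $D\subseteq A$, and $T$ contains a node of $X$;

(ii) both $D$ and $T\cup D$ are $t$-connected;

(iii) every node of $T$ has a child in $T\cup D$;

(iv) every node of $T$ has stratum exactly $t$.

Given $D\subseteq A$ and (iii), the set $T$ meets $X$ if and only if $T\not\subseteq A$. Indeed each node of $T$ has a directed path through $T$ to $D$, and belongs to $A$ if that path avoids $X$.

**Theorem 1.** *The effect of $X$ on $Y$ is identifiable in a design diagram if and only if the diagram has no stratum hedge. If there is one, identifiability fails already for models with four-valued observed variables, finite hidden ranges and all entries of the $K_v$ at least $1/16$.*

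With a single factor, Definition 3 reduces to the hedge criterion of Shpitser & Pearl (2006). Additional factors remove obstacles in two ways. By (ii), a confounder counts only if it varies with every factor of $t$. By (iv), the set $T$ cannot contain a variable that is replicated within $t$.

The first mechanism gives a general form of the fixed-effects argument.

**Corollary 1.** *If each hidden parent of each treatment has a strictly smaller stratum than that treatment, the effect is identifiable, whatever the rest of the design diagram.*

*Proof.* A treatment in $T$ must be $t$-linked to another node, so it has a hidden parent of its own stratum $t$. □

The second mechanism explains the orchard example. There $A=\{Z,Y\}$, and the only hedge for a single unit is $T=\{W,X,Z\}$, $D=\{Y\}$. It violates (iv) once $Z$ is replicated. To verify (2), write

$$\mathrm{pr}(y\mid\check x)=\sum_z E\{K_Y(y\mid z,U_2,U_3)\}\,E\{K_Z(z\mid x,U_1)\}.$$

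The first table is $\beta$. The second expectation is the inner sum in (2), because $X$ and $U_1$ are independent given $W$.

### 3·2. Checking the criterion

For each stratum $t$ of a treatment, and each $t$-component $D$ of $A$, let $T$ initially contain all observed nodes of stratum $t$ outside $D$. Repeatedly delete from $T$ any node that has no child in $T\cup D$, or that is not joined to $D$ by $t$-links within $T\cup D$.

A stratum hedge exists if and only if some run ends with $T$ nonempty. If a run does so, then $T\not\subseteq A$ by maximality of $D$, and $(T,D)$ is a stratum hedge. Conversely, given a stratum hedge $(T_0,D_0)$, let $D$ be the $t$-component containing $D_0$. Then $(T_0\setminus D,D)$ is also a stratum hedge, and no node of $T_0\setminus D$ is ever deleted. The procedure takes time polynomial in the numbers of nodes and factors.

### 3·3. Deriving the effect

The derivation alternates between two operations. The first uses replication to condition on hidden variables. Write $i_r$ for the restriction of an index $i$ to a set $r$ of factors.

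**Lemma 1** (*Replication*). *Let $t$ be finite and nonempty. Let $\xi_r(j)$, for $r\subseteq t$ and $j\in\mathbb N^r$, be independent random elements whose distribution depends only on $r$. For a measurable $g$, put*

$$R(i)=g\{\xi_r(i_r):r\subseteq t\}\qquad(i\in\mathbb N^t).$$

*If $\mathcal E$ is the $\sigma$-field generated by all $\xi_r(j)$ with $r\ne t$, then for every bounded measurable $\phi$, almost surely,*

$$E[\phi\{R(i)\}\mid\mathcal E]=E[\phi\{R(i)\}\mid R(j),\ j\ne i]. \tag{4}$$

This is a form of the results on shell $\sigma$-fields of Hoover (1979) and Aldous (1981); see Kallenberg (2005, Ch. 7). We include a proof. The right-hand side of (4) is a function of the array $R$, and that function is determined by the distribution of $R$.

The lemma does not say that hidden variables can be recovered. If $R_{ijk}=a_{ij}b_{ik}c_{jk}$ with independent fair signs, then $a_{11}$ is independent of the entire array. We therefore cannot simply treat the hidden variables of smaller strata as observed.

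The second operation is the usual identification algorithm. Consider an ordinary finite diagram with independent parentless hidden nodes and positive tables. Call a set of observed nodes *connected* if it is connected by the relation of sharing a hidden parent. Put

$$Q[S]=E\prod_{v\in S}K_v,$$

where the expectation is over the hidden variables. This is a function of the values of $S$ and of its observed parents, and it factorises over the connected components of $S$.

**Lemma 2** (Tian & Pearl, 2002). *Let $C$ be connected. Either $Q[C]$ is a rational function of the observed distribution, given by a formula depending only on the diagram and $C$, or there is a connected $F\supsetneq C$ in which every node of $F\setminus C$ has a child in $F$.*

*Proof.* Start with the set $S$ of all observed nodes, for which $Q[S]$ is the observed distribution. A node with no child in $S$ can be removed by summation. In particular we obtain $Q[S_j]$ for the initial segments $S_j=\{v_1,\ldots,v_j\}$ of a causal ordering of $S$. For a component $S'$ of $S$, the product of $Q[S_j]/Q[S_{j-1}]$ over $v_j\in S'$ telescopes to $Q[S']$. Now alternately remove childless nodes outside $C$ and pass to the component containing $C$. The process stops at $C$ or at a set $F$ as stated. □

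The proof of Theorem 1 takes the strata in turn, larger ones first. At stratum $t$, Lemma 1 supplies the conditional distribution of the slice of the array that has a given $t$-index. Lemma 2 converts this into the distribution the slice would have if certain inputs were randomised. Reassembling the slices gives the law of a new model, to which the next step applies.

## 4. Estimation from a finite array

For independent units with finite ranges and probabilities bounded below, an identifiable effect can be estimated with an accuracy that does not depend on the hidden variables. For arrays this is a separate question.

Fix the observed ranges. Let $\mathcal M_\delta(G)$ be the class of models in which all entries of the $K_v$ are at least $\delta$, with no restriction on the hidden ranges.

**Definition 4** (*Uniform estimability*). The effect is uniformly estimable if, for all observed ranges, all $\delta>0$ and all $x,y$, there are estimators $\hat\theta_n$, using the first $n$ levels of each factor, such that

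$$\sup_{\mathcal M_\delta(G)}E\,|\hat\theta_n-\mathrm{pr}(y\mid\check x)|\to0 .$$

Define the *closure* $\bar G$ by keeping the observed part of $G$ and replacing its hidden nodes as follows. For each nonempty set $J$ of hidden nodes with a common child, include a hidden node $h_J$. Its stratum is $\bigcup_{h\in J}s(h)$, and its children are the common children of $J$.

**Theorem 2.** *The effect of $X$ on $Y$ is uniformly estimable in a design diagram $G$ if and only if $\bar G$ has no stratum hedge.*

There is no need to construct $\bar G$. Two nodes are $t$-linked in $\bar G$ exactly when the strata of their common hidden parents in $G$ together cover $t$. The procedure of § 3·2 applies with these links.

The theorem rests on an exact description of the limits of models. Laws are said to converge when the probabilities of all events involving finitely many variables converge.

**Lemma 3.** *Fix the observed ranges, $\delta$, $x$ and $y$. The closure of the set of pairs $\{P,\mathrm{pr}(y\mid\check x)\}$ arising from $\mathcal M_\delta(G)$ is the set of such pairs arising from $\mathcal M_\delta(\bar G)$.*

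For example, a sufficiently irregular function of a row confounder and a column confounder imitates, on an array of any given size, a confounder drawn afresh in each cell. The lemma says that effects of this kind account for all limits. The same additional coordinates appear in limits of hypergraphs (Elek & Szegedy, 2012).

In a nested diagram a union of strata is the largest of them, so $G$ and $\bar G$ have the same links.

**Corollary 2.** *In a nested design diagram, every identifiable effect is uniformly estimable.*

## 5. Examples and networks

### 5·1. Identifying and nonidentifying designs

Table 1 applies the two theorems. Subscripts show the strata. None of the six effects is identifiable from the distribution of a single unit.

Table 1. *The effect of $X$ on $Y$ in six designs*

| | Observed arrows | Hidden common causes | Conclusion |
|---|---|---|---|
| (a) | $X_{ij}\to Y_{ij}$ | $U_i$ of $X,Y$ | Uniformly estimable |
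| (b) | $X_i\to Y_{ij}$ | $U_i$ of $X,Y$ | Not identifiable |
| (c) | $X_{ij}\to Y_{ij}$ | $U_i,U'_j$ of $X,Y$ | Identifiable, not uniformly estimable |
| (d) | $X_{ijk}\to Y_{ijk}$ | $U_{ij},U'_{ik},U''_{jk}$ of $X,Y$ | Identifiable, not uniformly estimable |
| (e) | $X_i\to Z_{ij}\to Y_{ij}$ | $U_i$ of $X,Y$; $U'_j$ of $Z,Y$ | Uniformly estimable |
| (f) | $X_i\to Z_{ij}\to Y_{ij}$ | $U_i$ of $X,Y$; $U'_i$ of $Z,Y$ | Not identifiable |

Cases (c) and (d) are the two-way and three-way fixed-effects models, without additivity or smoothness. Such assumptions are thus unnecessary for identification, but some further restriction is needed for any uniform guarantee of accuracy.

Cases (e) and (f) are front-door diagrams in which the mediator and the outcome are confounded. That confounding is harmless when it is crossed with the treatment, and prevents identification when it lies in the treatment's stratum.

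### 5·2. Networks

In network data all subscripts refer to one population, which we take to be $\mathbb N$. A *network diagram* has finitely many variable names. A name $a$ with $k\geqslant1$ arguments has a copy $a(i_1,\ldots,i_k)$ for every ordered tuple of distinct individuals. The parents of a copy are given by a fixed list of variables whose arguments are taken from its own. For example, $Y(i,j)$ might have parents $X(i,j)$, $X(j,i)$, $U(i)$ and $U(j)$.

We require the graph of all copies to be acyclic, with hidden variables parentless. Models are defined as in § 2·2, with one distribution or positive table for each name. Definitions 2 and 4 carry over, with estimators using the first $n$ individuals.

Let $X$ and $Y$ be disjoint sets of observed copies with arguments in $\{1,\ldots,m\}$. Let $G_m$ be the graph of all copies with arguments in that set. It is a design diagram with $\Phi=\{1,\ldots,m\}$, the stratum of a node being its set of arguments.

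**Theorem 3.** *In a network diagram, the effect of $X$ on $Y$ is identifiable if and only if $G_m$ has no stratum hedge. It is uniformly estimable if and only if the closure of $G_m$ has none.*

For instance, suppose that $X(i,j)\to Y(i,j)$, and that both variables depend on hidden traits $U(i)$ and $U(j)$. The effect is identifiable, but is not uniformly estimable.

## 6. Discussion

The main restriction is that an arrow cannot lead to a variable lacking one of the subscripts of its cause. This excludes an orchard-level decision based on the average of infinitely many trees. It also excludes assignment that adapts to the whole history of earlier units. A complete criterion for such models is not given here.

Positivity is required given the hidden parents, which is stronger than positivity of the observed distribution. Some condition of this kind is unavoidable. In case (a) of Table 1, the data say nothing about treated outcomes in clusters where treatment is impossible.

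The results are asymptotic in every factor. The estimator in Theorem 2 comes from a compactness argument, and we claim neither a rate nor computational efficiency for it. It remains to determine the optimal rates, and which effects are determined by the distribution of a subarray of fixed size.

Within these limits, nested and crossed designs need only one addition to a causal diagram, namely the subscripts of each variable. The labelled diagram also lets an investigator compare designs in advance, by moving a treatment or a measurement to another stratum and repeating the test.

## Appendix

### Proof of Lemma 1

By symmetry take $i=(1,\ldots,1)$. For $j\in\{1,2\}^t$, let $\psi(j)$ be the conditional expectation of $\phi\{R(j)\}$ given all $R(l)$ such that $l\ne j$ and $l_f\in\{j_f,3,4,\ldots\}$ for every $f\in t$.

Relabelling the levels shows that $\psi(i)$ has the same $L^2$ norm as the right-hand side of (4). The two are projections of one variable on nested subspaces, so they are equal. Put $e(j)=\phi\{R(j)\}-\psi(j)$. Then $e(i)$ has conditional mean zero given all entries other than $R(i)$. For $j\ne i$, the variable $e(j)$ is a function of those entries. Hence

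$$E\prod_{j\in\{1,2\}^t}e(j)=0. \tag{A1}$$

For $r\subseteq t$, let $\xi'_r(j_r)$ collect all $\xi_q(l)$ such that $q\supseteq r$, $l_r=j_r$ and the other coordinates of $l$ are at least 3. These collections are independent, with distributions depending only on $r$. Each $e(j)$ is the same function of $\{\xi'_r(j_r):r\subseteq t\}$, and $\psi(j)$ does not involve $\xi'_t(j)=\xi_t(j)$.

We now use the box-norm argument of Gowers (2007). For $f\in t$, let $b_f(j)$ be a fixed function of $\{\xi'_r(j_r):f\notin r\}$, bounded in absolute value by 1. For $q\subseteq t$, put

$$I_q=E\prod_j\Big\{e(j)\prod_{f\notin q}b_f(j)\Big\},$$

where $j$ runs over the elements of $\{1,2\}^t$ that equal 1 outside $q$.

Take $f\notin q$, and condition on all collections $\xi'_r$ with $f\notin r$. The factors $b_f(j)$ are then fixed. The product of the other factors has a conditionally independent copy, obtained by changing level 1 of $f$ to level 2. The Cauchy–Schwarz inequality therefore gives $I_q^2\leqslant I_{q\cup\{f\}}$. Since $I_t=0$ by (A1), we obtain $I_\varnothing=0$.

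Every $r\ne t$ omits some factor. The products $\prod_f b_f(i)$ thus span a dense subspace of the square-integrable functions of $\{\xi'_r(i_r):r\ne t\}$. So $e(i)$ has conditional mean zero given these variables. This says that $\psi(i)$ is obtained from $\phi\{R(i)\}$ by integrating out $\xi_t(i)$, and is therefore the left-hand side of (4). □

### Proof of Theorem 1: sufficiency

Suppose that there is no stratum hedge.

*Step 1: auxiliary models.* For each observed node $u$, add a parentless observed node $u^*$ with the same stratum and range, uniformly distributed and initially childless. Call the resulting model $M_0$. Its law is determined by $P$.

Call an arrow $u\to v$ *internal* if $u$ and $v$ belong to the same $s(u)$-component of $A$. List the strata of the observed nodes as $t_1,\ldots,t_m$ in order of nonincreasing size. Obtain $M_k$ from $M_{k-1}$ by doing the following for all unstarred observed nodes $u$ of stratum $t_k$.

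(i) For each arrow $u\to v$ with $v\in A$ that is not internal, let $v$ read $u^*$ in place of $u$.

(ii) Delete $u$ if $u\notin A$.

The children outside $A$ of a deleted node have strata containing $t_k$, so they are deleted at the same step or earlier. Each $M_k$ is therefore a model for a design diagram.

In $M_m$ the only unstarred observed nodes are those of $A$. At one unit, condition on the starred versions of $A$ and $X$ taking the values $a$ and $x$. The probability that $A=a$ is then $E\prod_{v\in A}K_v$ evaluated at $(a,x)$, which is $\mathrm{pr}(a\mid\check x)$ in the original model. Since $Y\subseteq A$, it suffices to show that the law of $M_{k-1}$ determines that of $M_k$.

*Step 2: slices.* Write $t=t_k$, and construct $M_{k-1}$ and $M_k$ from the same hidden variables and disturbances. For $r\subseteq t$ and $j\in\mathbb N^r$, let $\xi_r(j)$ collect those hidden variables and disturbances whose stratum meets $t$ exactly in $r$ and whose index restricts to $j$. Define $\mathcal E$ as in Lemma 1.

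Let $O$ consist of all observed copies whose stratum does not contain $t$. These are $\mathcal E$-measurable and are the same in both models. For $i\in\mathbb N^t$, let the slice $R(i)$ consist of the observed copies in $M_{k-1}$ whose stratum contains $t$ and whose index restricts to $i$. Define $R^+(i)$ likewise in $M_k$.

Given $\mathcal E$, the slices of either model are independent. Denote their conditional distributions by $\mu_i$ and $\mu_i^+$. By Lemma 1, $\mu_i$ is the conditional distribution of $R(i)$ given the other slices. The law of $M_{k-1}$ therefore determines the joint distribution of $O$ and all the $\mu_i$.

Step 3 shows that $\mu_i^+=\Psi(\mu_i)$, for a measurable map $\Psi$ depending only on $G$, $X$, $Y$, $k$ and the observed ranges. For any finite set $I$ of indices we then have

$$\mathrm{pr}\{O\in B,\ R^+(i)\in B_i\ (i\in I)\}=E\Big\{1_B(O)\prod_{i\in I}\Psi(\mu_i)(B_i)\Big\},$$

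which determines the law of $M_k$.

*Step 3: identification within a slice.* Fix $i$ and $n$. Let $\Gamma$ be the finite graph of all copies in $M_{k-1}$, observed or hidden, whose stratum contains $t$, whose index restricts to $i$, and whose other coordinates are at most $n$. Given $\mathcal E$, all parents outside $\Gamma$ are constants. The variables in $\Gamma$ thus follow an ordinary model with positive tables, whose observed distribution is a margin of $\mu_i$. Each node of stratum $t$ has exactly one copy in $\Gamma$.

Let $\hat A$ be the set of copies in $\Gamma$ of nodes of $A$. Its components are understood in the sense of Lemma 2. We need two facts.

(a) A connected set in $\Gamma$ projects to a $t$-connected set in $G$. This holds because every hidden node represented in $\Gamma$ has stratum containing $t$.

(b) A copy in $\Gamma$ of an internal arrow $u\to v$ has both ends in one component of $\hat A$. Indeed $u$ and $v$ are joined within $A$ by $s(u)$-links, and $s(u)\supseteq t$. Extend the index of the copy of $v$ to a unit, using level 1 for the missing factors. At that unit, the copies of the nodes on the path and of the linking hidden parents all lie in $\Gamma$.

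Let $C$ be a component of $\hat A$. We claim that the first alternative of Lemma 2 holds. Otherwise take $F\supsetneq C$ as in that lemma. It contains no starred node, since starred nodes have no hidden parents.

An unstarred observed node of $\Gamma$ with stratum strictly containing $t$ has already been processed. It therefore lies in $\hat A$, and all its remaining outgoing arrows are internal. The same is true of its descendants. By (b), if it has a directed path to $C$ then it belongs to $C$.

Every node of $T=F\setminus C$ has a directed path to $C$, so every such node has stratum exactly $t$. Identify $T$ with its projection to $G$, and let $D$ be the projection of $C$. These sets are disjoint, because nodes of $T$ have only one copy. By (a), both $D$ and $T\cup D$ are $t$-connected, and each node of $T$ has a child in $T\cup D$. Finally $T\not\subseteq A$, since otherwise $F$ would be a connected subset of $\hat A$ larger than $C$. Thus $(T,D)$ is a stratum hedge, a contradiction.

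Each $Q[C]$ is therefore a fixed rational function of a margin of $\mu_i$. By (a) and (b), an arrow into $C$ from an unstarred observed node $u$ of stratum $t$ is internal exactly when $u\in C$. Passing to $M_k$ thus changes $Q[C]$ only by substituting $u^*$ for each such argument $u$ outside $C$.

The corresponding margin of $\mu_i^+$ is the product of these substituted factors and the uniform probabilities of the starred variables. As $n$ is arbitrary, this defines $\Psi$. □

### Proof of Theorem 1: necessity

We adapt the parity construction of Shpitser & Pearl (2006) so that two models agree on the whole array.

Let $(T,D)$ be a stratum hedge at $t$, and put $F=T\cup D$. Choose a spanning tree of $t$-links on $D$ and extend it to one on $F$. For each tree edge $e$, choose a hidden parent that witnesses the link, and give it an independent fair sign $\sigma_e$ as a coordinate. The stratum of $\sigma_e$ contains $t$, and equals $t$ if $e$ meets $T$. For each $u\in T$, choose a child $c(u)\in F$.

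Every observed variable will be a pair of signs $(v',v'')$. The disturbances $\eta_v$ and $\eta''_v$ are independent signs of mean $1/2$ in stratum $s(v)$. Coordinates not specified below are independent fair signs.

*First coordinates.* In model $M$, put

$$v'=\eta_v\prod_{u\in T:\,c(u)=v}u'\ \prod_{e\ni v}\sigma_e\qquad(v\in F). \tag{A2}$$

Choose a tree edge from $T$ to some $v_0\in D$. Give its hidden parent, whose stratum is $t$, a further independent sign $\zeta$ of mean $2^{-|T|}$. Model $\tilde M$ uses (A2) on $T$, and on $D$ uses

$$v'=\eta_v\,\zeta^{1(v=v_0)}\prod_{e\ni v,\ e\subseteq D}\sigma_e. \tag{A3}$$

*The two arrays have the same distribution.* In $M$, write

$$v'=\eta_v\,a_v\prod_{e\ni v,\ e\subseteq D}\sigma_e\qquad(v\in D).$$

Here $a_v$ is a function of the $\eta_u$ with $u\in T$ and the $\sigma_e$ with $e$ meeting $T$, so it is indexed by $t$. Multiplying (A2) over $F$ gives $\prod_{v\in D}a_v=\eta$, where $\eta=\prod_{u\in T}\eta_u$.

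On a tree, any node signs with product 1 can be written as products of signs on the incident edges, by removing leaves in turn. Hence there are signs $b_e$ on the edges within $D$, which are functions of the $a_v$, such that

$$a_v=\eta^{1(v=v_0)}\prod_{e\ni v,\ e\subseteq D}b_e .$$

Since the stratum of $\sigma_e$ contains $t$, each copy of $\sigma_e$ can be multiplied by the corresponding copy of $b_e$. The products are again independent fair signs, independent of all disturbances and of the signs on edges meeting $T$. Thus $M$ satisfies (A3), with these products in place of the $\sigma_e$ and with $\eta$ in place of $\zeta$.

It remains to check that $\eta$, like $\zeta$, is independent of $(u':u\in T)$. Exactly $|T|$ tree edges meet $T$. Given the disturbances, the values $u'$ determine the products $\prod_{e\ni u}\sigma_e$ for $u\in T$. These determine the signs on those edges, by removing leaves of the tree with $D$ contracted to a root. The map from these signs to the $u'$ is therefore a bijection, and the $u'$ are uniform given the disturbances. This holds independently at each $t$-index, so the arrays of first coordinates have the same distribution.

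*They differ under intervention.* Set $X=x$. In $\tilde M$, the product $\prod_{v\in D}v'$ has mean $2^{-|F|}$.

In $M$, let $F_0$ consist of $D$ and those $u\in T$ whose path $u,c(u),\ldots$ to $D$ avoids $X$. Multiplying (A2) over $F_0$ expresses $\prod_{v\in D}v'$ as a product of constants, disturbances, and the $\sigma_e$ for edges with exactly one end in $F_0$. Such an edge exists, because $T$ meets $X$ and so $F_0\ne F$. The mean is therefore zero.

*Second coordinates.* For $u\in A\setminus Y$, choose a child $d(u)\in A$. In both models put

$$v''=\eta''_v\,(v')^{1(v\in D)}\prod_{u\in A\setminus Y:\,d(u)=v}u''\qquad(v\in A).$$

These coordinates are generated from the first ones by the same rule, so the two laws remain equal. Under the intervention,

$$\prod_{v\in Y}v''=\prod_{v\in A}\eta''_v\prod_{v\in D}v'.$$

This has mean zero in $M$ and mean $2^{-|A|-|F|}$ in $\tilde M$, so the effects differ. All table entries are at least $1/16$. □

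### Proof of Lemma 3

Regard $K_v$, with its hidden arguments filled in, as a random table indexed by the values of $v$ and its observed parents. It takes values in a compact convex set. The effect, and the probability of each event involving finitely many variables, is the expectation of a fixed polynomial in finitely many copies of these tables.

*Every limit comes from $\bar G$.* Let $H$ be the set of hidden nodes, and $H_v$ the set of hidden parents of $v$. We give each hidden node its own index, as in the inflation method (Navascués & Wolfe, 2020). In a given model, take independent copies $U_h(1),U_h(2),\ldots$ of each $h$. For $j\in\mathbb N^H$, let $\kappa_v(j)$ be the table of $v$ at the hidden values $U_h(j_h)$.

The array $\kappa=(\kappa_v)$ has three properties. Its distribution is invariant under separate permutations of each coordinate. Its diagonal blocks are independent. Finally, $\kappa_v(j)$ depends only on $j_{H_v}$. Any sequence of models has a subsequence along which $\kappa$ converges in distribution, and the limit has the same three properties.

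The Aldous–Hoover theorem (Kallenberg, 2005, Ch. 7) states that an array with the first property, taking values in a standard Borel space, has the distribution of

$$\kappa(j)=g\{\omega_J(j_J):J\subseteq H\}$$

for some measurable $g$ and independent uniform variables $\omega_J(j_J)$. Apply this to the limit. By the second property and the strong law for diagonal blocks, the conditional distribution given $\omega_\varnothing$ is almost surely the unconditional one. We may therefore fix $\omega_\varnothing$.

Two indices that agree exactly on $H_v$ give values of $\kappa_v$ that are equal, and also conditionally independent given $\{\omega_J(j_J):\varnothing\ne J\subseteq H_v\}$. So $\kappa_v(j)$ is almost surely a function of those variables alone. Use these functions as the tables of a model $\bar M\in\mathcal M_\delta(\bar G)$, with each $h_J$ uniform.

For each $h$, fix a bijection $\pi_h:\mathbb N^{s(h)}\to\mathbb N$. In each model of the sequence, the tables of the copies $v(i)$ have the joint distribution of the $\kappa_v(j)$ at $j_h=\pi_h(i_{s(h)})$. Moreover $j_J$ determines, and is determined by, the restriction of $i$ to $s(h_J)$. The tables therefore converge jointly in distribution to those of $\bar M$. The law and the effect converge accordingly.

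*Every model for $\bar G$ is a limit.* Take $\bar M\in\mathcal M_\delta(\bar G)$ and an integer $L$. For each $h_J$ and each $j\in\{1,\ldots,L\}^J$, draw $\omega_J(j)$ independently from the distribution of $h_J$. Holding these draws fixed, define $M_L\in\mathcal M_\delta(G)$ as follows. Each hidden node $h$ takes a uniform value $U_h$ in $\{1,\ldots,L\}$. Each observed node uses its table from $\bar M$, with $\omega_J\{(U_h)_{h\in J}\}$ in place of $h_J$.

Any one of the probabilities in question is, under $M_L$, an average over the values of finitely many hidden copies. When these values are distinct, the entries of $\omega$ that are consulted have the same joint distribution as the corresponding hidden copies in $\bar M$. Coincidences have probability $O(1/L)$. The mean of the average over $\omega$ is thus within $O(1/L)$ of the probability under $\bar M$.

Two assignments with no value in common consult disjoint entries of $\omega$, so the variance is also $O(1/L)$. Only countably many probabilities are involved. Hence, along a subsequence of $L$, all of them converge for almost every choice of the draws. □

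### Proof of Theorem 2

Suppose that $\bar G$ has no stratum hedge. Enumerate the events involving finitely many observed variables as $B_1,B_2,\ldots$, and put

$$\rho(P,P')=\sum_k2^{-k}|P(B_k)-P'(B_k)|.$$

The closure $\mathcal C$ in Lemma 3 is compact. By Theorem 1 applied to $\bar G$, it is the graph of a function from laws to effects. That function is therefore uniformly continuous in $\rho$.

Put $r=\lfloor n^{1/2}\rfloor$. The data contain $r$ independent diagonal blocks of side $r$. Let $\hat P(B_k)$ be the frequency of $B_k$ among them if $B_k$ involves only levels up to $r$, and zero otherwise. Then $E\rho(\hat P,P)\to0$ uniformly over models.

From a countable dense subset of $\mathcal C$, choose the first pair whose law minimises the distance to $\hat P$ to within $1/n$. Let $\hat\theta_n$ be its effect. The chosen law is within $2\rho(\hat P,P)+1/n$ of $P$, and uniform continuity gives the result.

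Conversely, suppose that $\bar G$ has a stratum hedge. Theorem 1 gives two models in $\mathcal M_{1/16}(\bar G)$ with the same law, whose effects differ by some $\Delta>0$ at some $(x,y)$. Any estimator, which we may take to lie in $[0,1]$, has expected error at least $\Delta/2$ in one of them. For fixed $n$ the sample space is finite, so the expected error is continuous in the law and the effect. By Lemma 3, its supremum over $\mathcal M_{1/16}(G)$ is at least $\Delta/2$ for every $n$. □

### Proof of Theorem 3

Divide the population into its $m$ residue classes modulo $m$, and regard the members of class $f$ as the levels of factor $f$. The copies whose arguments lie in distinct classes form a model for $G_m$, with the same tables and the same effect. The first $n$ individuals provide $\lfloor n/m\rfloor$ levels of every factor. Both sufficiency statements now follow from Theorems 1 and 2.

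For necessity, let $M$ be any model for $G_m$. Define a network model in which $a(i_1,\ldots,i_k)$ has one coordinate for each tuple $(f_1,\ldots,f_k)$ of distinct factors. That coordinate is the copy in $M$ of the node $a(f_1,\ldots,f_k)$ at which factor $f_l$ has level $i_l$ for each $l$. Names with more than $m$ arguments are constant.

The parents of a coordinate are coordinates of the parents prescribed by the network diagram. Distinct coordinates use distinct hidden copies or disturbances of $M$. This is therefore a network model. Its table entries are products of at most $m!$ entries from $M$, so a lower bound $\delta$ becomes $\delta^{m!}$. Its data on $n$ individuals are a fixed function of the data of $M$ on $n$ levels.

The coordinates with $(i_1,\ldots,i_k)=(f_1,\ldots,f_k)$ form the unit $(1,\ldots,m)$ of $M$, also under intervention on $X$. The effect in $M$ is thus a margin of the effect in the network model. Identifiability, or uniform estimability, in the network consequently implies the same property in $G_m$. Theorems 1 and 2 complete the proof. □
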